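# Agreement-on-the-Line Becomes Exact with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the in-distribution (ID) and out-of-distribution (OOD) accuracies of a set of classifiers fall on a line, their pairwise agreements often fall on the same line. Existing theory matches the two lines only in slope, or only up to a fixed numerical tolerance. We prove that they coincide as the number of classes $K$ grows. On Gaussian and elliptical mixtures, the agreement of two class-symmetric linear classifiers equals the smaller of their accuracies up to $O((\log K)^{-1/4})$, both ID and OOD. This rate is sharp. Apart from symmetry, the hypotheses on the classifiers involve only ID accuracies, and the symmetry is proved for high-dimensional gradient descent on finite samples. As a consequence, the worst residuals of accuracy and agreement are asymptotically equal for every increasing line, whatever its slope and bias. A version of the law holds for arbitrary data and networks: if independently perturbed models rarely share a wrong label, their errors must be nested. With two classes, the agreements of such models never lie exactly on a nontrivial line.

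## 1 INTRODUCTION

On many benchmarks, the probit-scaled OOD accuracy of a classifier is close to a linear function of its probit-scaled ID accuracy. Miller et al. (2021) named this "accuracy-on-the-line". Baek et al. (2022) found that agreements between pairs of networks follow the same line, and that the two trends weaken together. Agreement needs no labels, so this "agreement-on-the-line" gives a way to estimate OOD accuracy.

The central question is why the lines should be the same. Baek, Raghunathan and Kolter (2025) studied it for binary linear classifiers on Gaussian data. They located by grid search a "good region" of model similarities in which the agreement residual is below $0.05$. They then examined when interpolations between random vectors and the Bayes classifier land in that region. In their analysis the residual does not vanish, the bias is always zero, and trained models are replaced by a surrogate. Their converse bounds one of three terms in the agreement residual. They leave open why the two trends have similar correlation coefficients, and why the slopes separate when the correlation is weak.

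We answer these questions in the $K$-class version of their model, through one identity that we call the *minimum law*:
$$\mathrm{Agr}_P(W_1,W_2)=\min\{\mathrm{Acc}_P(W_1),\mathrm{Acc}_P(W_2)\}+o(1)\qquad(K\to\infty).$$
Here $P$ is either the original or the shifted distribution. The law needs two models to be so similar that they fail on nested sets of inputs, yet so different that they almost never give the same wrong answer. With many classes there is room for both. Moreover, on a task that is not already solved, two models with different accuracies are forced into this range.

- In §4, we prove the minimum law under shifts of the class means and of the scale and shape of the covariance. The models need not be independent. The law covers gradient descent with cross-entropy loss, and every positive slope and every bias occurs.
- In §5, we show that accuracy and agreement have the same worst residual from every increasing line. We also compute how their correlations and slopes differ when the trends are weak.
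- In §6, we prove a distribution-free minimum law for randomly perturbed networks, and show that exact agreement-on-the-line is impossible for such models with two classes.

## 2 RELATED WORKS

**Accuracy-on-the-Line** Recht et al. (2019) and Miller et al. (2021) derive probit lines in Gaussian models. Mania and Sra (2020) derive approximate linearity from closeness of the two distributions and a *dominance* assumption: a weaker model is rarely right where a stronger one is wrong. Dominance is one half of the minimum law, and here it is a conclusion.

**Agreement-on-the-Line** Besides Baek et al. (2025), the closest analysis is that of Lee et al. (2023) for random features regression. There the two lines can share a slope but generally have different intercepts. For models of equal accuracy, the minimum law is the equality of disagreement and test error observed by Nakkiran and Bansal (2020). Jiang et al. (2022) derive that equality by assuming calibration on the test distribution. Nakkiran and Bansal note that it would also follow if every input were either always classified correctly or labeled at random. Our proofs derive a picture of this kind, across accuracy levels and under shift. Gorbett et al. (2026) show that agreement on wrong answers cannot in general be identified without labels, so some structure is necessary.

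**Techniques** The sensitivity of a Gaussian argmax to small perturbations, and its proof by hypercontractivity, are well known (Khot et al., 2007; Chatterjee, 2014). Eaton et al. (2026) bound the disagreement of two regressors through the performance of their average, and the upper bound in Lemma 4.3 uses the same idea. Concentration of overlaps under high-dimensional training is familiar from dynamical mean-field theory (Mignacco et al., 2020). We give a short direct proof of the part we need.

## 3 PRELIMINARIES

### 3.1 Notations

$\Phi$ is the standard normal CDF and $\mathrm{BvN}(\cdot,\cdot;\rho)$ is the bivariate one with correlation $\rho$. We write $H=I-\mathbf 1\mathbf 1^\top/K$ for the centering matrix. Standard Gaussian vectors $\xi^1,\xi^2$ are *$\rho$-correlated* if they are jointly Gaussian with cross-covariance $\rho I$.

### 3.2 Data

Under $D$, the label $y$ is uniform on $[K]$ and
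$$\boldsymbol x=\boldsymbol\mu_y+\sigma\,\Sigma^{1/2}\boldsymbol g,\qquad \boldsymbol g\sim\mathcal N(0,I_d),\qquad \sigma=e^{vZ}.$$
Here $\Sigma\succ0$, $v\ge0$, and $y,\boldsymbol g,Z$ are independent. The variable $Z$ has mean $0$, variance $1$ and density at most $\kappa$, where $\kappa\ge1$ is a constant. The case $v=0$ is the Gaussian mixture. Taking $v>0$ lets the noise level vary across inputs, as it does for Student-$t$ data. The matrix $M$ has rows $\boldsymbol\mu_k^\top$.

The shifted distribution $D'$ has the same form with parameters $M',\Sigma',v',Z'$. We assume
$$c_0\Sigma\preceq\Sigma'\preceq\kappa c_0\Sigma\ \text{ for some }c_0>0,\qquad v\le\kappa,\qquad v'\ge v/\kappa.\tag{1}$$
Neither $c_0$ nor the size of $M'-M$ is restricted.

### 3.3 Model Collection

A matrix $W\in\mathbb R^{K\times d}$ predicts $\arg\max_k(W\boldsymbol x)_k$. Centering the rows does not change predictions, so we take $HW=W\ne0$.

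A collection $\{W_i\}$ is **class-symmetric** on $D$ if the $K\times K$ matrices $W_i\Sigma W_j^\top$ and $W_iM^\top$ are invariant under relabeling the classes. Their columns sum to zero, so they are then multiples of $H$:
$$W_i\Sigma W_j^\top=\rho_{ij}s_is_jH,\qquad W_iM^\top=a_is_iH,\qquad s_i>0,\quad\rho_{ii}=1.\tag{2}$$
We call $a_i$ the *signal*. Following Baek et al. (2025), we call $\rho_{ij}$ the *similarity score*. Primes denote the same quantities on $D'$.

With $K=2$ and opposite means, every collection is class-symmetric, and $v=0$ recovers their setting. For general $K$, Theorem 4.5 shows that training produces this symmetry in high dimension.

### 3.4 Expected Accuracy and Agreement

$\mathrm{Acc}_P(W)$ is the probability under $P$ of predicting $y$, and $\mathrm{Agr}_P(W_1,W_2)$ is the probability that two predictions coincide. By (2), both can be computed conditionally on $y=1$. Model $i$ then predicts
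$$\arg\max_k\ \big(a_i\mathbb 1\{k=1\}+\sigma\xi^i_k\big),\tag{3}$$
where $\xi^1,\xi^2\in\mathbb R^K$ are $\rho$-correlated with $\rho=\rho_{12}$. Put $T_i=\max_{k\ge2}\xi^i_k-\xi^i_1$. Then
$$\mathrm{Acc}_D(W_i)=A(a_i),\qquad A(a):=\Pr(\sigma T_1<a),$$
and $A$ is increasing. We write $L=\mathbb ET_1$, which has order $\sqrt{\log K}$ for $K\ge3$.

### 3.5 Accuracy and Agreement on the Line

Let $x_i=\Phi^{-1}(\mathrm{Acc}_D(W_i))$ and $x_i'=\Phi^{-1}(\mathrm{Acc}_{D'}(W_i))$. The signed residuals from the line with slope $m$ and bias $b$ are
$$\begin{aligned}
\mathrm R_{\rm Acc}(i)&=x_i'-mx_i-b,\\
\mathrm R_{\rm Agr}(i,j)&=\Phi^{-1}(\mathrm{Agr}_{D'}(W_i,W_j))-m\,\Phi^{-1}(\mathrm{Agr}_D(W_i,W_j))-b.
\end{aligned}$$

## 4 AGREEMENT-ON-THE-LINE WITH MANY CLASSES

### 4.1 The Minimum Law

Fix $\gamma\in(0,1/2)$. A pair $W_1,W_2$ is **$\gamma$-regular** if:

1. both models have ID accuracy at least $\gamma$;
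2. some nonzero convex combination of them beats the worse one by at least $\gamma$ in ID accuracy;
3. no nonzero linear combination of them has ID accuracy above $1-\gamma$.

Condition 2 excludes near-duplicates, whose agreement is close to $1$. It holds if the two accuracies differ by $\gamma$, or if averaging the weights gains $\gamma$. Condition 3 holds whenever the Bayes error is at least $\gamma$. None of the three conditions mentions $D'$.

**Theorem 4.1 (Minimum law)** *Assume (1). Let $W_1,W_2$ be a $\gamma$-regular pair that is class-symmetric on $D$ and on $D'$. Then for both $P=D$ and $P=D'$,*
$$\Big|\mathrm{Agr}_P(W_1,W_2)-\min_{i=1,2}\mathrm{Acc}_P(W_i)\Big|\le C\varepsilon_K,\qquad \varepsilon_K=\big(\sqrt{\log K}+v\log K\big)^{-1/2},$$
*where $C$ depends only on $\gamma$ and $\kappa$.*

The theorem follows from the next two lemmas. Proofs omitted from the main text are in Appendix A.

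### 4.2 Similarity Score Region where the Minimum Law Holds

**Lemma 4.2** *For $K\ge3$, every class-symmetric pair satisfies*
$$-\frac{3\kappa\sqrt{1-\rho}}{1+vL}-\frac{16}{L^2}\ \le\ \mathrm{Agr}_D(W_1,W_2)-\min_i\mathrm{Acc}_D(W_i)\ \le\ (K-1)^{-(1-\rho)/2}.$$
*The same holds on $D'$ with $\rho'$ and $v'$.*

The left side controls how often the weaker model is right while the stronger one is wrong. The right side controls how often they share a wrong label. For Gaussian data, both are small when
$$1/\log K\ \ll\ 1-\rho\ \ll\ 1.$$
In the binary case the good region moves with the accuracies and with the shift. This window depends on neither.

### 4.3 Every Regular Pair Lies Inside the Good Region

Let $\omega=v+1/L$.

**Lemma 4.3** *Under the assumptions of Theorem 4.1, there are $c,C,K_0>0$, depending only on $\gamma$ and $\kappa$, such that for $K\ge K_0$,*
$$c\,\omega\le1-\rho\le C\omega\qquad\text{and}\qquad c\,\omega\le1-\rho'\le C\omega.$$

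The reason is geometric. Accuracy rises from $\gamma$ to $1-\gamma$ while the logarithm of the signal changes by order $\omega$. Both models are therefore within angle $O(\sqrt\omega)$ of their best linear combination. The signal is stationary at that optimum, so a noticeable change in accuracy also requires a rotation of order $\sqrt\omega$. For Gaussian data this gives $1-\rho\asymp(\log K)^{-1/2}$, the geometric middle of the window.

**Proof of Theorem 4.1** Since $v\le\kappa$, enlarging $C$ handles bounded $K$. For large $K$, insert Lemma 4.3 into Lemma 4.2. Use $1+vL=L\omega$, $1+v'L\ge L\omega/\kappa$ and $\log(K-1)\asymp L^2$. On either distribution the error is at most
$$\frac{C}{L\sqrt\omega}+\frac{16}{L^2}+e^{-c\omega L^2}\le\frac{C'}{L\sqrt\omega},$$
because $\omega\le\kappa+1$. Finally, $L^2\omega=L+vL^2\asymp\varepsilon_K^{-2}$. ∎

### 4.4 Convex and Trained Collections

The convex collection of Baek et al. (2025) interpolates between the Bayes classifier and random directions. Its $K$-class form takes $\Sigma=I$ and $\boldsymbol\mu_k=r\boldsymbol e_k$. Before centering, model $i$ has rows $\boldsymbol e_k+t_i\boldsymbol\epsilon_{ik}$. We take all the $\boldsymbol e_k$ and $\boldsymbol\epsilon_{ik}$ orthonormal, as independent random directions are in the high-dimensional limit.

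**Proposition 4.4** *For convex collections on Gaussian data, as $K\to\infty$:*

*(a) For every $m>0$ and $b\in\mathbb R$, there is a shift under which accuracies and agreements both converge to the line with slope $m$ and bias $b$.*

*(b) Every finite list of points in $\mathbb R^2$ is the limit of the points $(x_i,x_i')$ of a collection whose pairs are all $\gamma$-regular, for some fixed $\gamma$.*

*(c) The rate $(\log K)^{-1/4}$ in Theorem 4.1 is attained.*

*(d) Without condition 3, accuracies can converge to a line of slope $1$ while the agreement residual has a nonzero limit.*

By (b), the hypotheses of Theorem 4.1 do not force accuracy-on-the-line. The theorem covers strong and weak trends alike.

When $v=0$, nontrivial accuracies require signals $L+O(1)$. When $v,v'>0$ are fixed, any signal of order $L$ will do for normal $Z,Z'$, because $A(a)=\Phi(v^{-1}\log(a/L))+o(1)$. Scaling the means by $\alpha>0$ then gives slope $v/v'$ and bias $(\log\alpha)/v'$.

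**Trained models** Fix $K$, $\kappa$ and the laws of $\sigma,\sigma'$, and let $d\to\infty$. Draw the pairs $(\boldsymbol\mu_k,\boldsymbol\mu_k')\in\mathbb R^{2d}$ independently from $\mathcal N(0,\Gamma/d)$. Assume (1), and that $\Gamma$, $\Sigma^{\pm1}$ and $\Sigma'^{\pm1}$ have bounded operator norms.

The training set has $n$ examples per class, with $d/n$ bounded:
$$\boldsymbol x_{kj}=\boldsymbol\mu_k+\sigma_j\Sigma^{1/2}\boldsymbol g_{kj}.$$
The $\boldsymbol g_{kj}$ are independent standard Gaussian vectors. The noise levels $\sigma_j$ are bounded and deterministic, and equal $1$ for Gaussian data. A run starts from independent $\mathcal N(0,\tau^2/d)$ entries and takes a fixed number of steps
$$W^{t+1}=W^t-\Big(\frac1{nK}\sum_{k,j}c_{tj}\nabla\ell(W^t\boldsymbol x_{kj},k)\,\boldsymbol x_{kj}^\top+\lambda W^t\Big)Q_t.\tag{4}$$
The loss $\ell$ is invariant under relabeling and has a Lipschitz gradient in the logits, as cross-entropy and squared loss do. The deterministic bounded weights $c_{tj}$ allow class-balanced subsamples. The deterministic matrices $Q_t$ have bounded operator norm and encode step sizes, preconditioners or feature masks.

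Consider finitely many runs on the same training set, each with its own hyperparameters, and let $W_i$ be their centered outputs. We assume that they do not collapse, meaning $\Pr(\|W_i\|_F\ge c)\to1$ for some $c>0$.

**Theorem 4.5** *Every sequence $d\to\infty$ has a subsequence along which the matrices in (2), on $D$ and on $D'$, converge in probability to deterministic multiples of $H$. Along it, all accuracies and agreements converge in probability, including the accuracy of any fixed linear combination that does not vanish in the limit. If the limiting ID accuracies make a pair $\gamma$-regular, the bound of Theorem 4.1 holds for the limits, with the same constant.*

Such pairs exist. Take $\Sigma=I$, isotropic means, Gaussian data and $n/d\to\infty$. One cross-entropy step of size $\eta$, from an initialization with $\tau=O(\eta)$, gives $HW^1=HW^0+(\eta/K)HM+O(\eta^2)+o_P(1)$. For small $\eta$, this is arbitrarily close to a rescaled member of the convex collection.

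### 4.5 Practical Takeaways

**Independence is not needed.** Theorem 4.1 applies even to two checkpoints of one run, provided they form a regular, class-symmetric pair.

**Ensembling is an ID diagnostic.** For two seeds of equal accuracy, the law holds if averaging them helps noticeably but no linear combination solves the task. Both properties can be checked with ID labels.

## 5 JOINT OCCURRENCE OF ON-THE-LINE TRENDS

The minimum law says that each agreement point is the coordinatewise minimum of two accuracy points. Both halves of the phenomenon follow from this.

**Theorem 5.1** *Assume (1). Let a finite collection be class-symmetric on $D$ and $D'$, with OOD accuracies in $[\gamma,1-\gamma]$, and let $\mathcal E$ be its set of $\gamma$-regular pairs. There are $C$ and $K_0$, depending only on $\gamma$ and $\kappa$, such that the following hold for $K\ge K_0$ and all $m\ge0$, $b\in\mathbb R$.*

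*(a) For $(i,j)\in\mathcal E$, the residual $\mathrm R_{\rm Agr}(i,j)$ is within $C(1+m)\varepsilon_K$ of the interval between $\mathrm R_{\rm Acc}(i)$ and $\mathrm R_{\rm Acc}(j)$.*

*(b) Suppose each model forms a regular pair with a model that is at least as accurate on both $D$ and $D'$. Then*
$$\Big|\max_{(i,j)\in\mathcal E}|\mathrm R_{\rm Agr}(i,j)|-\max_i|\mathrm R_{\rm Acc}(i)|\Big|\le C(1+m)\varepsilon_K.$$

**Proof** The function $\Phi^{-1}$ is increasing, and Lipschitz on $[\gamma/2,1-\gamma/2]$. Put $\hat x_i=mx_i+b$. Since $m\ge0$, Theorem 4.1 shows that $\mathrm R_{\rm Agr}(i,j)$ is within $C(1+m)\varepsilon_K$ of
$$\min\{\hat x_i+\mathrm R_{\rm Acc}(i),\ \hat x_j+\mathrm R_{\rm Acc}(j)\}-\min\{\hat x_i,\hat x_j\}.$$
This number lies between the two accuracy residuals, which proves (a) and one direction of (b). It equals $\mathrm R_{\rm Acc}(i)$ when $x_j\ge x_i$ and $x_j'\ge x_i'$, which proves the other direction. ∎

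In the limit of Theorem 4.5, a second seed has the same accuracies as the first. It can therefore serve as the partner in (b) whenever the pair is regular. The theorem holds for all increasing lines at once, including a line fitted to the agreements. The worst error of the resulting probit accuracy estimates is then the worst observed agreement residual, up to a vanishing term.

The limiting law also describes weak trends quantitatively.

**Proposition 5.2** *Let $(x_1,x_1')$ and $(x_2,x_2')$ be independent draws from a bivariate normal law with correlation $R\in(0,1]$. The agreement point $(\min_ix_i,\min_ix_i')$ has correlation*
$$\psi(R)=\frac{R(\pi/2+\arcsin R)+\sqrt{1-R^2}-1}{\pi-1},\qquad 0\le R-\psi(R)\le\frac{1-\sin1}{\pi-1}<0.075.$$
*Its least-squares slope is $\psi(R)/R$ times that of accuracy. This ratio increases strictly from $\pi/(2\pi-2)\approx0.73$ to $1$.*

For a normal scatter of accuracies, the two correlations are thus always close, while the slopes agree only when the correlation is perfect. These are the two observations that Baek et al. (2025) left unexplained.

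## 6 BEYOND GAUSSIAN DATA

Now let $P$ be any distribution on inputs and labels in $[K]$. Take any logits $z(\boldsymbol x)\in\mathbb R^K$ and any nonzero features $\varphi(\boldsymbol x)\in\mathbb R^p$, for example from a deep network. Define
$$f_\tau(\boldsymbol x)=\arg\max_k\big(z(\boldsymbol x)+\tau G\varphi(\boldsymbol x)\big)_k,\tag{5}$$
where $G$ has independent standard normal entries and is redrawn for each model.

This includes convex collections with Gaussian random directions. It also includes a linear head trained by gradient descent on squared loss from initialization scale $\tau$. Its iterates have the form $W^0P_t+B_t$, with $P_t$ and $B_t$ independent of $W^0$.

In this section, $\mathrm{Acc}(\tau)$ and $\mathrm{Agr}(\tau,\tau')$ are averaged over the draws of $G$. Let $F(\tau)$ be the probability that two independent copies of $f_\tau$ give the same wrong label.

**Theorem 6.1** *Let $\tau,\tau'$ be independent and identically distributed, with $\log\tau$ having density at most $\beta$. Put $\eta=\mathbb EF(\tau)$. For every $P$, $K$, $z$ and $\varphi$,*
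$$\mathbb E\,\big|\mathrm{Agr}(\tau,\tau')-\min\{\mathrm{Acc}(\tau),\mathrm{Acc}(\tau')\}\big|\le\frac{16\beta^2}{\log(1/\eta)}+3\eta^{1/8}.$$
*The order $1/\log(1/\eta)$ cannot be improved.*

It is immediate that rare shared mistakes keep agreement from exceeding the smaller accuracy by much. The content of the theorem is the reverse inequality: diverse wrong labels force nested errors. For these collections, the minimum law can fail on average only through shared mistakes.

With two classes, simultaneous mistakes are always shared, and an exact line is impossible. Let $\Lambda=(z_1-z_2)/(\sqrt2\|\varphi\|)$ be the normalized margin.

**Proposition 6.2** *Let $K=2$ and let $D,D'$ be arbitrary. Suppose $\Lambda$ is sub-Gaussian under both, and not almost surely zero under $D$. If the agreement residual from a line $(m,b)$ vanishes on a nonempty open set of pairs $(\tau,\tau')$, then $b=0$ and $m\in\{0,1\}$.*

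For linear models $\Lambda$ is bounded, so this applies to binary convex collections on any data. The nonzero tolerance in Baek et al. (2025) is therefore unavoidable.

## 7 CONCLUSION

With many classes, agreement and accuracy lie on the same line because the agreement of a pair is the accuracy of its weaker member. This one fact accounts for the common slope, the common bias and the joint failure of the two trends.

The results have limits. Convergence in $K$ is logarithmic, and our constants give no useful guarantee at $K=10$. Class symmetry excludes hierarchies of easily confused classes. Theorem 4.5 takes $d\to\infty$ before $K$ grows. We report no experiments, and Nakkiran and Bansal (2020) find that real networks depart from an exact split into easy and hard inputs. Extending the law to persistent shared mistakes remains open.

## A APPENDIX

### A.1 GAUSSIAN FACTS

We use the following standard results (Slepian, 1962; Boucheron et al., 2013; Chatterjee, 2014). Let $\xi^1,\xi^2$ be $\rho$-correlated.

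- **(G1) Poincaré.** For Lipschitz $f$, $\mathrm{Var}f(\xi^1)\le\mathbb E\|\nabla f\|^2$ and $\mathbb E(f(\xi^1)-f(\xi^2))^2\le2(1-\rho)\mathbb E\|\nabla f\|^2$. The second form follows from the Hermite expansion and $1-\rho^k\le k(1-\rho)$.
- **(G2) Hypercontractivity.** If $S$ has Gaussian measure $p$ and $\rho\ge0$, then $\Pr(\xi^1\in S,\xi^2\in S)\le p^{2/(1+\rho)}$.
- **(G3) Slepian.** For a centered Gaussian vector with fixed variances, the probability that all coordinates are positive is nondecreasing in the covariances.
- **(G4) Isoperimetry.** The $t$-neighborhood of a set of Gaussian measure $\Phi(h)$ has measure at least $\Phi(h+t)$.
- **(G5) Maxima.** The maximum of $n\ge2$ independent standard normals has mean of order $\sqrt{\log n}$ and variance $O(1/\log n)$.

Since $\|\nabla T_i\|^2=2$ almost everywhere, (G1) and the exchangeability of $T_1,T_2$ give
$$\mathrm{Var}\,T_i\le2,\qquad \Pr(|T_i-L|>L/2)\le 8/L^2,\qquad \mathbb E(T_2-T_1)_+\le\sqrt{1-\rho}.\tag{6}$$

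### A.2 PROOF OF LEMMA 4.2

Use (3) and assume $a_1\le a_2$. Write $\mathrm{Agr}=B+F$, where $B$ is the probability that both models are correct and $F$ is the probability that they give the same wrong label. Then
$$0\le A(a_1)-B\le\delta:=\Pr(\sigma T_1<a_1\le\sigma T_2).$$
Hence $-\delta\le\mathrm{Agr}-A(a_1)\le F$.

**Bounding $\delta$.** We first show $\delta\le\sqrt{1-\rho}$. This is trivial for $\rho<0$. For $\rho\ge0$, write $\xi^1_1=U+V$ and $\xi^2_1=U-V$. The variable $U$ is independent of $V$, of $\sigma$ and of the other coordinates. Its variance is at least $1/2$, so its density is at most $1$. The difference $T_2-T_1$ does not involve $U$. Given everything except $U$, the event defining $\delta$ confines $U$ to an interval of length $(T_2-T_1)_+$. Now apply (6).

For $v>0$ there is a second bound. Outside an event of probability $16/L^2$, both $T_i$ are at least $L/2$. Given such $T_1,T_2$, the event is empty if $a_1\le0$. Otherwise it confines $vZ$ to an interval of length $(\log T_2-\log T_1)_+\le2(T_2-T_1)_+/L$. Therefore
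$$\delta\le\frac{2\kappa\sqrt{1-\rho}}{vL}+\frac{16}{L^2}.$$
The lower bound of the lemma follows from $\min\{1,2\kappa/(vL)\}\le3\kappa/(1+vL)$.

**Bounding $F$.** Let $p=1/(K-1)$, and let $S$ be the set of vectors whose largest coordinate among $2,\dots,K$ is coordinate $2$. It has Gaussian measure $p$. A shared wrong label must maximize both $\xi^1_k$ and $\xi^2_k$ over $k\ge2$. By symmetry,
$$F\le p^{-1}\Pr(\xi^1\in S,\ \xi^2\in S).$$
For $\rho\ge0$, (G2) gives $F\le p^{(1-\rho)/(1+\rho)}\le p^{(1-\rho)/2}$. For $\rho<0$, the differences $\xi^1_2-\xi^1_k$ and $\xi^2_2-\xi^2_l$ are negatively correlated for all $k,l\ge3$. Comparing with $\rho=0$ by (G3) gives $F\le p\le p^{(1-\rho)/2}$. ∎

### A.3 PROOF OF LEMMA 4.3

Take $K$ large enough that $8/L^2\le\gamma/4$. In particular $\omega\le\kappa+1$.

**Step 1: the width of the accuracy transition.** Let $E=\{|T_1-L|\le L/2\}$, so that $\Pr(E^c)\le\gamma/4$. On $E$ define $Y=vZ+\log(T_1/L)$. For $a\le0$ we have $A(a)\le\gamma/4$. For $a>0$,
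$$0\le A(a)-\Pr\big(E,\ Y<\log(a/L)\big)\le\gamma/4.\tag{7}$$

On $E$ we have $|\log(T_1/L)|\le2|T_1-L|/L$. So (6) gives $\mathbb E[Y^2;E]\le(v+2\sqrt2/L)^2\le8\omega^2$.

Suppose $A(a)\in[\gamma,1-\gamma]$. Then $a>0$. By (7), the events $E\cap\{Y<\log(a/L)\}$ and $E\cap\{Y\ge\log(a/L)\}$ each have probability at least $3\gamma/4$. On one of them $|Y|\ge|\log(a/L)|$. Thus
$$A(a)\in[\gamma,1-\gamma]\quad\Longrightarrow\quad|\log(a/L)|\le C_1\omega,\qquad C_1=4/\sqrt\gamma.\tag{8}$$

Next we bound the density of the measure $\Pr(E,Y\in\cdot)$. Conditioning on $T_1$ bounds it by $\kappa/v$. The variable $T_1$ has density at most $1/\sqrt{2\pi}$, because it contains an independent standard normal summand. Conditioning on $Z$ therefore gives the bound $(3L/2)/\sqrt{2\pi}\le L$. Since $\min\{\kappa/v,L\}\le2\kappa/\omega$, inequality (7) yields, for $a>0$,
$$A(\tilde a)\ge A(a)+\gamma\quad\Longrightarrow\quad\log(\tilde a/a)\ge c_1\omega,\qquad c_1=\frac{3\gamma}{8\kappa}.\tag{9}$$

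**Step 2: the ID similarity.** Equip $\mathrm{span}(W_1,W_2)$ with the inner product $\langle U,V\rangle=\mathrm{tr}(U\Sigma V^\top)/(K-1)$. Represent the linear functional $U\mapsto\mathrm{tr}(UM^\top)/(K-1)$ as $r\langle U,u_\star\rangle$, where $r\ge0$ and $u_\star$ is a unit vector in the span. By (2), every unit vector $u$ in the span is a class-symmetric classifier with signal
$$r\langle u,u_\star\rangle=r\big(1-\tfrac12\|u-u_\star\|^2\big).\tag{10}$$

Put $u_i=W_i/s_i$, so that $\|u_1-u_2\|^2=2(1-\rho)$, and assume $a_1\le a_2$. Let $u_3$ be the normalized convex combination from condition 2, and let $a_3$ be its signal.

Conditions 1 and 3 give $\gamma\le A(a_1)\le A(r)\le1-\gamma$. Hence $a_1/r\ge e^{-2C_1\omega}$ by (8). Also $a_3\ge a_1e^{c_1\omega}$ by (9). From (10),
$$\|u_i-u_\star\|^2\le4C_1\omega\qquad(i=1,2,3).$$
The triangle inequality now gives $1-\rho\le8C_1\omega$.

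For the lower bound,
$$c_1\omega\,e^{-2C_1\omega}\le\frac{a_3-a_1}{r}=\frac{\|u_1-u_\star\|^2-\|u_3-u_\star\|^2}{2}\le2\sqrt{C_1\omega}\,\|u_1-u_3\|.$$
The vector $u_3$ lies on the shorter arc from $u_1$ to $u_2$, so $\|u_1-u_3\|\le\|u_1-u_2\|$. Since $\omega\le\kappa+1$, we obtain $1-\rho\ge c\,\omega$.

**Step 3: the OOD similarity.** Let $\|\cdot\|'$ be the norm defined by $\Sigma'$. By (1), $\sqrt{c_0}\|U\|\le\|U\|'\le\sqrt{\kappa c_0}\|U\|$. The triangle inequality gives
$$\sqrt{2(1-\rho')}=\Big\|\frac{u_1}{\|u_1\|'}-\frac{u_2}{\|u_2\|'}\Big\|'\le\frac{2\|u_1-u_2\|'}{\|u_1\|'}\le2\sqrt\kappa\,\sqrt{2(1-\rho)}.$$
Exchanging the two norms gives the reverse comparison. Thus $1-\rho'$ is within a factor $4\kappa$ of $1-\rho$. ∎

### A.4 PROOF OF PROPOSITION 4.4

By (G5), $\max_{k\ge2}\xi^i_k$ differs from $L$ by $O(1/L)$ in mean absolute value. These maxima are independent of $(\xi^1_1,\xi^2_1)$. So for $v=0$, with $B$ as in §A.2,
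$$A(a)=\Phi(a-L)+O(1/L),\qquad B=\mathrm{BvN}(a_1-L,a_2-L;\rho)+O(1/L).\tag{11}$$
The convex collection is class-symmetric, with
$$a_i=\frac r{\sqrt{1+t_i^2}},\qquad\rho_{ij}=\frac1{\sqrt{(1+t_i^2)(1+t_j^2)}}\quad(i\ne j).$$

**(a)** Take $r=L+x_\star$ and $t_i^2=2q_i/L$, with fixed $x_\star\in\mathbb R$ and $q_i>0$. Then $x_i\to x_\star-q_i$, and the Bayes accuracy tends to $\Phi(x_\star)<1$. The average of models $i$ and $j$ has parameter $(q_i+q_j)/4<\max\{q_i,q_j\}$. Hence, for large $K$, all pairs are $\gamma$-regular for a fixed $\gamma$.

Let $\boldsymbol\mu_k'=(L+x_\star')\boldsymbol e_k$. Let $\Sigma'$ be $I$ on the span of the $\boldsymbol e_k$ and $mI$ on its complement. Then $a_i'=(L+x_\star')/\sqrt{1+mt_i^2}$, so $x_i'\to x_\star'-mq_i$. Choosing $x_\star'=mx_\star+b$ puts the limiting accuracies on the line. Theorem 5.1(a) does the same for the agreements.

**(b)** Split the complement into two blocks, on which $\Sigma'$ equals $I/2$ and $2I$. Take
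$$\boldsymbol\epsilon_{ik}=\sqrt{\theta_i}\,\boldsymbol\epsilon^{(1)}_{ik}+\sqrt{1-\theta_i}\,\boldsymbol\epsilon^{(2)}_{ik},$$
using orthonormal vectors from the two blocks. The computation in (a) gives the limit $(x_\star-q_i,\ x_\star'-m_iq_i)$, where $m_i=\theta_i/2+2(1-\theta_i)$ ranges over $[1/2,2]$. These points fill a cone with nonempty interior. A suitable apex $(x_\star,x_\star')$ places any finite set in the interior of the cone.

**(c)** In (a), take $q_1=q_2$. Then $1-\rho\asymp1/L$, so $F\le e^{-cL}$ by §A.2. For the bounded quantity $x=a_1-L$,
$$\Phi(x)-\mathrm{BvN}(x,x;\rho)=\int_\rho^1\frac{e^{-x^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds\asymp L^{-1/2}.$$
By (11), accuracy exceeds agreement by order $L^{-1/2}\asymp(\log K)^{-1/4}$.

**(d)** Take $r=2L$, $\boldsymbol\mu_k'=(2L-2)\boldsymbol e_k$ and $\Sigma'=I$. For fixed $x$, choose $t_1=t_2$ so that $a_1=a_2=L+x$. Then $a_i'=L+x-1+o(1)$, so the accuracies converge to the line $(m,b)=(1,-1)$. Conditions 1 and 2 hold, since the average of the two models has accuracy tending to $1$.

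Here $\rho=\rho'\to1/4$, so $F\to0$ on both distributions. Put $h(x)=\Phi^{-1}(\mathrm{BvN}(x,x;1/4))$. The agreement residual tends to $h(x-1)-h(x)+1$. If this vanished for every $x$, then $h(x)-x$ would be periodic. But
$$1-2\Phi(-x)\le\mathrm{BvN}(x,x;1/4)<\Phi(x),$$
so $h(x)-x$ is negative and tends to $0$ as $x\to\infty$. This is a contradiction. ∎

### A.5 PROOF OF THEOREM 4.5

Constants in this proof may depend on $K$ and the hyperparameters, but not on $d$. Let $N=nK$, and let $X$ be the $N\times d$ matrix with rows $\boldsymbol x_{kj}^\top/\sqrt N$. Collect in one vector $\zeta$ the standard normal variables that generate the means, the training noise and the initializations.

The matrices $X,M,M',W_i^0$ are linear in $\zeta$. They are $C/\sqrt d$-Lipschitz in Frobenius norm, because $d/N$ is bounded. Let $\Omega$ be the set of $\zeta$ on which
$$\|X\|_{\rm op},\ \|M\|_F,\ \|M'\|_F,\ \|W_i^0\|_F\le C.$$
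An $N\times d$ standard Gaussian matrix has operator norm at most $2(\sqrt N+\sqrt d)$ with probability tending to one. Together with the law of large numbers, this gives $\Pr(\Omega)\to1$ for large enough $C$.

Define $\Psi_t:\mathbb R^{N\times K}\to\mathbb R^{N\times K}$ row by row:
$$\Psi_t(U)_{kj}=c_{tj}N^{-1/2}\,\nabla\ell(\sqrt N\,U_{kj},k).$$
This map is $C$-Lipschitz in Frobenius norm, and $\|\Psi_t(0)\|_F\le C$. The update (4) reads
$$W^{t+1}=W^t-\big(\Psi_t(XW^{t\top})^\top X+\lambda W^t\big)Q_t.$$
On $\Omega$ it follows that $\|W^{t+1}\|_F\le C(1+\|W^t\|_F)$, so all iterates are bounded. For two points $\zeta,\hat\zeta\in\Omega$, it then follows that
$$\|W^{t+1}-\hat W^{t+1}\|_F\le C\big(\|W^t-\hat W^t\|_F+\|X-\hat X\|_F\big).$$
By induction, every entry of $W_i\Sigma W_j^\top$, $W_iM^\top$ and their primed versions is bounded and $C/\sqrt d$-Lipschitz on $\Omega$.

Extend each entry to a bounded function of all $\zeta$ with the same Lipschitz constant. By (G1), the extension has variance $O(1/d)$. Pass to a subsequence along which the finitely many means converge. The matrices then converge in probability to deterministic limits.

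Relabeling the classes preserves the joint law of the means, the data and the initializations. It also commutes with (4), since $c_{tj}$ and $\sigma_j$ do not depend on $k$. The limits are therefore invariant under relabeling. Their columns sum to zero, so they are multiples of $H$. Non-collapse gives $s_i,s_i'>0$.

Given the trained models, the means, and the test label and noise level, the logits are jointly Gaussian with converging means and covariances. Ties have probability zero in the limit. Hence accuracies and agreements converge to the values given by (3). The same holds for fixed linear combinations with nonzero limiting norm.

The proofs of Lemmas 4.2 and 4.3 use only (3), the two inner products on the span, and the signal functional. The comparison of the inner products passes to the limit. So does the boundedness of the functional, because $\|M\Sigma^{-1/2}\|_F\le C$ on $\Omega$. After discarding combinations of limiting norm zero, both proofs apply unchanged. ∎

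### A.6 PROOF OF PROPOSITION 5.2

Standardize both coordinates. Write $\min_ix_i=(x_1+x_2)/2-|U|/\sqrt2$ with $U=(x_1-x_2)/\sqrt2$, and define $U'$ likewise. The pair $(U,U')$ is standard bivariate normal with correlation $R$, and is independent of the two sums. The classical identity $\mathbb E|UU'|=\frac2\pi(\sqrt{1-R^2}+R\arcsin R)$ gives
$$\mathrm{Cov}\big(\min_ix_i,\min_ix_i'\big)=\frac R2+\frac{\sqrt{1-R^2}+R\arcsin R-1}{\pi}.$$
Each minimum has variance $1-1/\pi$. This yields both $\psi$ and the slope ratio.

We have $\psi(0)=0$, $\psi(1)=1$ and $\psi'(R)=(\pi/2+\arcsin R)/(\pi-1)$. So $\psi$ is strictly convex, and $\psi(R)/R$ increases strictly from $\psi'(0)$ to $1$. The gap $R-\psi(R)$ is largest where $\psi'=1$, namely at $R=\cos1$. There it equals $(1-\sin1)/(\pi-1)$. ∎

### A.7 PROOF OF THEOREM 6.1

Fix $(\boldsymbol x,y)$ and divide $z$ by $\|\varphi(\boldsymbol x)\|$. For a standard Gaussian vector $\xi$, define
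$$p_\tau(k)=\Pr\big(\arg\max(z/\tau+\xi)=k\big),\qquad F_{\boldsymbol x,y}(\tau)=\sum_{k\ne y}p_\tau(k)^2.$$
The probability of a shared wrong label is
$$\sum_{k\ne y}p_\tau(k)p_{\tau'}(k)\le\tfrac12\big(F_{\boldsymbol x,y}(\tau)+F_{\boldsymbol x,y}(\tau')\big),$$
which has mean at most $\eta$. The probability that both models are correct is at most the smaller accuracy, which in turn is at most $\mathrm{Acc}(\max\{\tau,\tau'\})$. The quantity in the theorem is therefore at most
$$\eta+2\,\mathbb E\big[\mathbb 1\{\tau'<\tau\}\,p_\tau(y)\,(1-p_{\tau'}(y))\big].\tag{12}$$
Let $k$ maximize $z_k$ over $k\neq y$, and put $\Delta=z_y-z_k$. Fix $u>0$ and split the second term of (12) according to $\tau$.

**Case $\tau>\Delta/u$.** We claim that $p_\tau(y)\le e^{u^2}F_{\boldsymbol x,y}(\tau)^{1/4}$. Note that $p_\tau(k)$ is the probability that $y$ wins after $z_y$ and $z_k$ are exchanged.

If $\Delta\le0$, the exchange helps $y$, so $p_\tau(y)\le p_\tau(k)\le F_{\boldsymbol x,y}(\tau)^{1/2}$, which suffices.

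If $\Delta>0$, the exchange translates $z/\tau+\xi$ by a vector of squared length $2\Delta^2/\tau^2<2u^2$. The likelihood ratio then has second moment at most $e^{2u^2}$. Cauchy–Schwarz gives $p_\tau(y)\le e^{u^2}p_\tau(k)^{1/2}$, and the claim follows.

By Jensen's inequality, this case contributes at most $2e^{u^2}\eta^{1/4}$.

**Case $\tau\le\Delta/u$.** Here $\Delta>0$, and the model is correct on
$$S_\tau=\{\xi:\ \xi_l-\xi_y<(z_y-z_l)/\tau\ \text{ for all }l\ne y\}.$$
For $\tau'<\tau$, the set $S_{\tau'}$ contains the neighborhood of $S_\tau$ of radius
$$\frac\Delta{\sqrt2}\Big(\frac1{\tau'}-\frac1\tau\Big)\ge\frac u{\sqrt2}\log\frac\tau{\tau'}.$$
Put $h(s)=\Phi^{-1}(p_{e^s}(y))$. By (G4),
$$h(s')-h(s)\ge\frac u{\sqrt2}(s-s')\qquad\text{for }s'<s\le\log(\Delta/u).$$
So the inverse of $h$ is $\sqrt2/u$-Lipschitz on this range. Changing variables, this case contributes at most
$$2\beta^2\cdot\frac2{u^2}\iint_{h<h'}\Phi(h)\,(1-\Phi(h'))\,dh\,dh'=\frac{2\beta^2}{u^2}.$$
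The integral equals $1/2$, half the variance of a standard normal, by Hoeffding's covariance identity.

Altogether (12) is at most $\eta+2e^{u^2}\eta^{1/4}+2\beta^2/u^2$. Choosing $u^2=\frac18\log(1/\eta)$ proves the bound.

**Sharpness.** Take a single input with $y=1$, $\|\varphi\|=1$ and $z=(L,0,\dots,0)$. Let $\log\tau$ be uniform on $[-1/2,1/2]$. By (11), $\mathrm{Acc}(\tau)=\Phi(L/\tau-L)+o(1)$. Wrong labels are uniform, so $\eta\asymp1/K$.

With probability of order $L^{-2}$, both $|\log\tau|$ and $|\log\tau'|$ are at most $1/L$. Both accuracies are then bounded away from $0$ and $1$, and the agreement is their product plus $O(1/K)$. The expected error is therefore at least $c/L^2\asymp1/\log(1/\eta)$. ∎

### A.8 PROOF OF PROPOSITION 6.2

Let $\chi=2\Phi-1$, $s=1/\tau$ and $t=1/\tau'$. By (5),
$$\mathrm{Agr}_P=\frac{1+J_P(s,t)}2,\qquad J_P(s,t)=\mathbb E_P[\chi(s\Lambda)\chi(t\Lambda)].$$
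The function $\chi$ is entire, with $|\chi(w)|\le|w|e^{(\mathrm{Im}\,w)^2/2}$. Since $\Lambda$ is sub-Gaussian, $J_P$ is real analytic on $\mathbb R^2$. Also $|J_P|<1$ there. The assumed identity
$$\chi^{-1}(J_{D'})=m\,\chi^{-1}(J_D)+b$$
therefore extends from the open set to all of $\mathbb R^2$.

Setting $s=0$ gives $b=0$. Differentiating in $s$ at $0$ gives
$$\mathbb E_{D'}[\Lambda\chi(t\Lambda)]=m\,\mathbb E_D[\Lambda\chi(t\Lambda)]\qquad\text{for all }t.$$
The function $\chi$ is odd and all its odd Taylor coefficients are nonzero. Hence $\mathbb E_{D'}\Lambda^{2j}=m\,\mathbb E_D\Lambda^{2j}$ for all $j\ge1$. In particular $m\ge0$.

The Taylor coefficients of $J_P$ at the origin are fixed multiples of these moments, so $J_{D'}=mJ_D$ near the origin. Because $\mathbb E_D\Lambda^2>0$, the values of $J_D$ near the origin cover an interval around $0$. On that interval, $\chi^{-1}(mw)=m\chi^{-1}(w)$. The cubic Taylor coefficient of $\chi^{-1}$ is nonzero, so $m^3=m$. Thus $m\in\{0,1\}$. ∎
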